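\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\title{A Dichotomy for Minimal Covers and When Standard Lifting Finds All Their Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimal cover inequality is usually strengthened either by sequential lifting or by sequence-independent lifting. We ask for which covers these two techniques produce every facet-defining lifting, whatever the other items in the knapsack may be. The answer depends only on the excess weight of the cover and its three heaviest items, and it splits covers into two very different classes. A \emph{tame} cover $C$ in an $n$-item knapsack has at most $n-|C|+1$ lifted facets. All are half-integral, each is sequential or comes from a one-parameter variant of piecewise-constant lifting, and a most violated one can be found in $O(n\log n)$ time. Every other cover is \emph{wild}: as the remaining items vary, every rational polytope appears as a face of its polyhedron of liftings, and every rational in $(0,1)$ appears as a facet coefficient. We also show that a superadditivity claim of Gu, Nemhauser, and Savelsbergh, refuted by Prasad, Vitercik, Balcan, and Sandholm, holds exactly for tame covers. In a uniform model, about five covers in six are tame.
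\end{abstract}

\section{Introduction}

Lifting turns an inequality on a few variables of an integer program into a stronger inequality on all of them. Its classical setting is the \emph{knapsack polytope} $\conv(P)$, where
$$P=\Big\{x\in\{0,1\}^n:\sum_{j=1}^n a_jx_j\le b\Big\}$$
and the data are rational with $0<a_j\le b$. We write $a(Q)=\sum_{j\in Q}a_j$, and likewise for other vectors. A set $C$ is a \emph{minimal cover} if it is inclusion-minimal subject to $a(C)>b$. Let $N$ be the set of items outside $C$. A \emph{lifting} of $C$ is a vector $\alpha\in\R^N$ for which
\begin{equation}\label{eq:lifting}
\sum_{j\in C}x_j+\sum_{j\in N}\alpha_jx_j\le |C|-1
\end{equation}
is valid for $P$. It is a \emph{lifted facet} if \eqref{eq:lifting} defines a facet of $\conv(P)$.

There are two standard ways to compute a lifting. \emph{Sequential lifting} makes the coefficients as large as possible one at a time, and always returns an integral lifted facet. \emph{Sequence-independent lifting} reads all coefficients off one superadditive function. It can return fractional facets, as Prasad, Vitercik, Balcan, and Sandholm~\cite{PVBS} showed with their piecewise-constant lifting function. This suggests a question: \emph{for which covers do the two techniques, taken together, find every lifted facet?} We determine these covers and list all their lifted facets. We then show that the liftings of any other cover are as complicated as general linear programs.

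\subsection{Preliminaries on lifting}

We mostly use the notation of~\cite{GNS,PVBS}. Let $C=\{1,\ldots,t\}$ with $a_1\ge\cdots\ge a_t$; note that $t\ge2$. The \emph{excess} $\lambda=a(C)-b$ satisfies $0<\lambda\le a_t$. For $0\le h\le t-1$ put
$$u=a_1-\lambda\ge0,\qquad A_h=a_2+\cdots+a_{h+1},\qquad \theta_h=u+A_h,\qquad \rho_h=\max\{0,a_{h+1}-u\}.$$
Thus $A_0=0$ and $\theta_{t-1}=b$. We set $\rho_2=0$ if $t=2$. In~\cite{GNS,PVBS}, $u$ and $\theta_h$ are written $\mu_1-\lambda$ and $\mu_{h+1}-\lambda$. The \emph{lifting function} is
$$f(z)=\min\{h:z\le\theta_h\},\qquad z\in[0,b].$$
The largest number of items of $C$ that fit in capacity $b-z$ is $t-1-f(z)$. Hence the liftings of $C$ form the \emph{lifting polyhedron}
$$T=\{\alpha\in\R^N:\alpha(Q)\le f(a(Q))\text{ for all }Q\subseteq N\text{ with }a(Q)\le b\}.$$

We regard a cover as the data $(a_1,\ldots,a_t;b)$. An \emph{extension} of $C$ is a knapsack obtained by adding any finite set $N$ of items with rational weights in $(0,b]$. Equivalently, one may use integer weights and allow the cover data to be multiplied by a common factor.

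\paragraph{Superadditive lifting functions.}
Suppose $g\le f$ is superadditive on $[0,b]$, that is, $g(z)+g(z')\le g(z+z')$ whenever $z+z'\le b$. Then $(g(a_j))_{j\in N}\in T$~\cite{Wolsey}, and we call such a lifting \emph{sequence-independent}. To describe the standard examples, let $y(z)=A_{f(z)}-z$. For $z>0$ we have
\begin{equation}\label{eq:y}
y(z)<0\ \text{ if }f(z)=0,\qquad y(z)<\rho_{f(z)}\le\rho_1\ \text{ if }f(z)\ge1 .
\end{equation}
A \emph{profile} is a nondecreasing function $w:[0,\rho_1]\to[0,1]$ with $w(y)+w(\rho_1-y)=1$. We extend it by $w(y)=0$ for $y<0$. Gu, Nemhauser, and Savelsbergh~\cite{GNS} introduced the functions
$$g_w(0)=0,\qquad g_w(z)=f(z)-w(y(z))\quad(0<z\le b).$$
They proved that $w(y)=y/\rho_1$ gives a superadditive function (\emph{GNS lifting}), and claimed that every profile does when $\rho_1\le u$. Prasad et al.~\cite{PVBS} gave a counterexample and proved the claim for linear profiles. The constant profile $w=1/2$ gives their \emph{piecewise-constant (PC) lifting}.

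\subsection{Our contributions}

Call a minimal cover \emph{tame} if
\begin{equation}\label{eq:tame}
2\rho_2\le\rho_1\le u,
\end{equation}
and \emph{wild} otherwise. Condition~\eqref{eq:tame} involves only $a_1,a_2,a_3$, and $\lambda$. In Section~\ref{section:theory} we prove that the tame covers are exactly those whose lifted facets are always sequential or sequence-independent. They are also exactly the covers whose lifted facets are always half-integral, those that never have more than $|N|+1$ lifted facets, and those for which every $g_w$ is superadditive.

In Section~\ref{section:tame} we show that the lifting polyhedron of a tame cover is the fractional vertex cover polyhedron of a threshold graph. This gives an explicit list of lifted facets and an $O(n\log n)$ exact separation algorithm over all liftings of the cover. In Section~\ref{section:wild} we show that every wild cover has a lifted facet that both techniques miss, and that its facets realize every rational coefficient in $(0,1)$. In Section~\ref{section:universal} we prove that \emph{each single wild cover is universal: every rational polytope is affinely isomorphic to a face of the lifting polyhedron of one of its extensions.} There is therefore no intermediate behavior. For instance, no cover has denominators that are bounded but can exceed $2$.

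In Section~\ref{section:frequency} we compute the proportion of tame covers among those with $t$ items. It tends to $5/6$ as $t$ grows.

\subsection{Related work}

Balas~\cite{Balas} determined the lifting function and gave conditions under which the lifted facet is unique. Balas and Zemel~\cite{BZ} identified the lifted facets with the vertices of a polyhedron with exponentially many constraints, and exhibited fractional ones. Integral lifted facets are well understood: Nemhauser and Vance~\cite{NV} describe them by independent sets, and Zemel~\cite{Zemel} computes and recognizes them in $O(nt)$ time. With fractional coefficients, even validity is co-NP-complete, by Hartvigsen and Zemel~\cite{HZ}. Chen and Zhu~\cite{CZ} proved that recognizing general knapsack facets is $\mathsf{D^P}$-complete.

The closest work is that of Prasad et al.~\cite{PVBS}, who give conditions on the items outside the cover under which PC lifting yields a facet. Their proof uses tight constraints on pairs of items together with a triangle, and the threshold $\rho_1/2$ appears in their hypotheses. We use both ideas. They also ask when half-integral facets beyond PC lifting arise and how to find them; Theorem~\ref{theorem:facets} settles this for tame covers. Other fractional liftings are constructed by Easton and Hooker~\cite{EH} and by Letchford and Souli~\cite{LS}. Hojny and Roy~\cite{HR} separate sequentially lifted covers when the knapsack has few distinct weights. These works produce particular liftings or restrict the other items. We know of no earlier classification of covers by their full set of liftings, apart from the classical case $\rho_1=0$, in which $f$ itself is superadditive.

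Several of our tools are standard. Threshold graphs are due to Chv\'atal and Hammer~\cite{CH}, and the vertices of fractional vertex cover polyhedra are described by Nemhauser and Trotter~\cite{NT}. Lemma~\ref{lemma:ramp} is a mixed-integer rounding argument; see Atamt\"urk and G\"unl\"uk~\cite{AG} for the link between rounding and lifted covers. The grid argument in Proposition~\ref{prop:rational} is of the kind used by Gomory~\cite{Gomory}. Our universality statement is modeled on that of De Loera and Onn~\cite{DO} for transportation polytopes, and begins with the usual removal of large coefficients by binary expansion~\cite{Itai,DO}. Digit encodings are known to give knapsack polytopes complicated faces~\cite{PV}, and down-lifting can give exponentially large coefficients~\cite{CD}. In our construction the cover and capacity are prescribed, there is no down-lifting, and the faces lie in the space of coefficients.

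\section{Tame and wild covers: structure and properties}\label{section:theory}

\begin{theorem}\label{theorem:main}
For a minimal cover $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is tame.
\item[(b)] In every extension, each lifted facet is sequential or sequence-independent.
\item[(c)] In every extension, each lifted facet is half-integral.
\item[(d)] Every extension has at most $|N|+1$ lifted facets.
\item[(e)] The function $g_w$ is superadditive for every profile $w$.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (e) is Proposition~\ref{prop:profiles}. Theorem~\ref{theorem:facets} shows that (a) implies (b), (c), and (d). Wild covers violate these three statements by Proposition~\ref{prop:missed}, Proposition~\ref{prop:rational}, and Corollary~\ref{cor:many}, respectively. Throughout we use the following form of the Balas--Zemel theorem, whose short proof we include.

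\begin{lemma}[Balas and Zemel~\cite{BZ}]\label{lemma:BZ}
The lifted facets are exactly the vertices of $T$.
\end{lemma}

\begin{proof}
Let $\alpha\in T$. As $\conv(P)$ is full-dimensional, $\alpha$ is a lifted facet if and only if every equation satisfied by the points of $P$ that are tight for~\eqref{eq:lifting} is a multiple of~\eqref{eq:lifting}. These points include the incidence vectors of $C\setminus\{i\}$ for $i\in C$. So, after subtracting a multiple of~\eqref{eq:lifting}, such an equation reads $\sum_{j\in N}\pi_jx_j=0$. It holds at all tight points if and only if $\pi(Q)=0$ whenever $\alpha(Q)=f(a(Q))$. This forces $\pi=0$ exactly when $\alpha$ is a vertex.
\end{proof}

\begin{example}\label{ex:running}
The cover $(16,14,11,9;42)$ has $\lambda=u=8$, $\rho_1=6$, and $\rho_2=3$, so it is tame. The cover $(16,14,13,9;44)$, which is the running example of~\cite{PVBS}, has the same $\lambda$, $u$, and $\rho_1$. It has $\rho_2=5$, so it is wild.
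\end{example}

\subsection{Facet-defining inequalities from tame covers}\label{section:tame}

Fix an extension of a tame cover. For $j\in N$ let $h_j=f(a_j)$ and $y_j=y(a_j)$. Let $G$ be the threshold graph on $N$ in which distinct items $i,j$ are adjacent when
$$y_i+y_j\ge\rho_1 .$$
For $Q\subseteq N$ with $a(Q)\le b$, put $e(Q)=h(Q)-f(a(Q))$. In the variables $\omega_j=h_j-\alpha_j$, the constraints of $T$ read $\omega(Q)\ge e(Q)$.

\begin{lemma}\label{lemma:matching}
Let $C$ be tame.
\begin{enumerate}
\item[(i)] If $ij$ is an edge, then, after possibly exchanging $i$ and $j$, we have $h_i=1$ and $A_{h_j}<a_i+a_j\le\theta_{h_j}$. In particular $e(\{i,j\})=1$.
\item[(ii)] If $a(Q)\le b$, then $G[Q]$ has a matching with at least $e(Q)$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:y}, both $y_i$ and $y_j$ are positive. Hence $h_i,h_j\ge1$, $\rho_1>0$, and $a_2=u+\rho_1$. If $h_i,h_j\ge2$, then $y_i+y_j<2\rho_2\le\rho_1$, which is false. So we may assume $h_i=1$. Then
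$$a_i+a_j=a_2+A_{h_j}-y_i-y_j\le u+A_{h_j}=\theta_{h_j}.$$
Since $\rho_1\le u$, we also have $a_i+a_j>2u+A_{h_j-1}\ge a_2+A_{h_j-1}\ge A_{h_j}$.

(ii) We first note that, for $z,z'\ge0$ with $z+z'\le b$,
\begin{equation}\label{eq:remove}
f(z')\ge h\ \text{ and }\ z'\ge A_h\quad\Longrightarrow\quad f(z+z')\ge f(z)+h .
\end{equation}
Indeed, $m=f(z+z')$ is at least $h$, and $z\le u+A_m-A_h\le u+A_{m-h}$ because the cover weights are nonincreasing.

We use induction on $|Q|$. If $|Q|\le1$, then $e(Q)=0$. If $Q$ contains an edge $ij$, then (i) and~\eqref{eq:remove} with $z'=a_i+a_j$ give $e(Q)\le e(Q\setminus\{i,j\})+1$, and we add $ij$ to a matching for the smaller set. If $Q$ contains an item $j$ with $y_j\le0$, then~\eqref{eq:remove} with $z'=a_j$ gives $e(Q)\le e(Q\setminus\{j\})$.

In the remaining case $Q$ is a stable set of size $k\ge2$ and all $y_j$ with $j\in Q$ are positive. Thus $h_j\ge1$ on $Q$ and $a_2=u+\rho_1$. We show that $e(Q)\le0$. Suppose instead that $m=f(a(Q))\le h(Q)-1$. Let $B_\ell$ be the sum of the first $\ell$ terms of the sequence $a_3,\ldots,a_t,0,0,\ldots$. Then $B$ is nondecreasing and subadditive, $B_1\le u+\rho_2$, and $A_h=a_2+B_{h-1}$ for $h\ge1$. Since $0\le m-1\le(k-2)+\sum_{j\in Q}(h_j-1)$,
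$$A_m\le a_2+(k-2)(u+\rho_2)+\sum_{j\in Q}(A_{h_j}-a_2).$$
Using $a(Q)\le u+A_m$ and $2\rho_2\le\rho_1$, we obtain
$$\sum_{j\in Q}y_j\ \ge\ \sum_{j\in Q}A_{h_j}-u-A_m\ \ge\ (k-1)\rho_1-(k-2)\rho_2\ \ge\ \frac{k\rho_1}{2}.$$
The two largest $y_j$ in $Q$ therefore sum to at least $\rho_1$, contradicting stability.
\end{proof}

\begin{theorem}\label{theorem:graph}
If $C$ is tame, then
$$T=\{h-\omega:\ \omega\ge0,\ \ \omega_i+\omega_j\ge1\text{ for every edge }ij\text{ of }G\}.$$
\end{theorem}

\begin{proof}
The displayed inequalities are the constraints of $T$ for singletons and, by Lemma~\ref{lemma:matching}(i), for edges. By Lemma~\ref{lemma:matching}(ii) they imply all the others.
\end{proof}

The same lemma determines when the claim of Gu et al.\ is correct. The proof is in Appendix~\ref{app:profiles}.

\begin{prop}\label{prop:profiles}
The function $g_w$ is superadditive for every profile $w$ if and only if $C$ is tame.
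\end{prop}

Only a one-parameter family of profiles will be needed. For $\tau\in[0,\rho_1/2]$ let
$$w^\tau(y)=\begin{cases}0& y<\tau,\\ 1/2&\tau\le y\le\rho_1-\tau,\\ 1& y>\rho_1-\tau.\end{cases}$$
We call lifting with $g_{w^\tau}$ \emph{windowed PC lifting}. The choice $\tau=0$ is PC lifting.

We can now list the facets. For $i\in N$ let $U_i$ be the set of neighbors of $i$ in $G$, and let $U_0=\emptyset$. For $i\in N\cup\{0\}$ let $H_i$ be the set of non-isolated vertices of $G-U_i$. Define $\omega^i$ to be $1$ on $U_i$, $1/2$ on $H_i$, and $0$ elsewhere.

\begin{theorem}\label{theorem:facets}
Let $C$ be tame. The lifted facets are exactly the vectors $h-\omega^i$, $i\in N\cup\{0\}$, for which $H_i$ is empty or contains a triangle of $G$. In the first case the facet is sequential. In the second it is sequence-independent, and is obtained by windowed PC lifting.
\end{theorem}

\begin{proof}
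If $H_i\ne\emptyset$, let $q$ be an element of $H_i$ with largest $y_q$. As $G[H_i]$ has no isolated vertices, $q$ is adjacent to every other element of $H_i$.

Let $h-\omega$ be a vertex of $T$, and consider the graph on $N$ formed by the edges with $\omega_i+\omega_j=1$. Each component contains an item with $\omega_j=0$ or an odd cycle. Otherwise we could perturb $\omega$ by $\pm\varepsilon$ on the two sides of the component. So on each component $\omega$ is either $\{0,1\}$-valued or identically $1/2$. It follows that $Z=\{j:\omega_j=0\}$ is stable, that the items with $\omega_j=1$ are exactly the neighbors of $Z$, and that each item with value $1/2$ has a neighbor with value $1/2$.

If $Z=\emptyset$, take $i=0$. Otherwise take $i\in Z$ with largest $y_i$, so that every neighbor of $Z$ is a neighbor of $i$. In both cases $\omega=\omega^i$. If $H_i\ne\emptyset$, it contains an odd cycle, hence an edge avoiding $q$, hence a triangle.

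Conversely, every $\omega^i$ satisfies the inequalities of Theorem~\ref{theorem:graph}. Its zero entries are fixed by tight nonnegativity constraints, and its entries on $U_i$ by the tight edges to $i$. If $H_i$ contains a triangle, the edges of the connected graph $G[H_i]$ fix the remaining entries. So the listed vectors are vertices.

Suppose $H_i=\emptyset$. Lift the items outside $U_i$ first and those in $U_i$ afterwards. At each step the coefficient $h_j-\omega^i_j$ is feasible, and a larger one is excluded by the constraint for $\{j\}$ or for $\{i,j\}$. Hence the facet is sequential.

Suppose $H_i\ne\emptyset$, and put $\tau=\rho_1-y_q\in(0,\rho_1/2]$. Items in $H_i$ satisfy $\tau\le y_j\le y_q$. Items with $\omega^i_j=0$ are not adjacent to $q$, so they satisfy $y_j<\tau$. Items in $U_i$ are adjacent to $i$ while $q$ is not, so they satisfy $y_j>y_q$. Thus $\omega^i_j=w^\tau(y_j)$ for all $j\in N$, and $g_{w^\tau}$ is superadditive by Proposition~\ref{prop:profiles}.
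\end{proof}

The bound $|N|+1$ is attained for every tame cover with $\rho_1>0$. Take $|N|\ge3$ items of weight $a_2-\rho_1/2$, so that $G$ is complete.

\begin{corollary}\label{cor:separation}
Given a tame cover and a point $x^*\ge0$, a lifted facet that maximizes the violation of~\eqref{eq:lifting} at $x^*$ over all liftings can be found with $O(n\log n)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
Since $\alpha\le h$ on $T$, the maximum is attained at a vertex. Compute all $h_j$ and $y_j$ by sorting and binary search, and renumber the items of $N$ as $1,\ldots,|N|$ in order of nonincreasing $y_j$. Compute $r(i)=|\{j:y_j\ge\rho_1-y_i\}|$, and set $r(0)=0$. Then $U_i=\{1,\ldots,r(i)\}\setminus\{i\}$. Let $q$ be the first position after $r(i)$ other than $i$. If $q$ exists and $\{q,\ldots,r(q)\}\setminus\{i\}$ has at least two elements, this set is $H_i$. Otherwise $H_i$ is empty. It contains a triangle exactly when it has a second and third element and these are adjacent. With prefix sums of $x^*$, each of the $|N|+1$ candidates is tested and evaluated in constant time.
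\end{proof}

\begin{example}
Extend the tame cover of Example~\ref{ex:running} by items of weights $9,10,11,11,13,24$. Then $h=(1,1,1,1,1,2)$ and $y=(5,4,3,3,1,1)$. There are four sequential facets,
$$(1,0,0,0,0,1),\quad(0,1,0,0,1,2),\quad(0,0,1,0,1,2),\quad(0,0,0,1,1,2),$$
and two fractional ones,
$$\big(\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac32\big),\qquad\big(0,\tfrac12,\tfrac12,\tfrac12,1,2\big).$$
The first fractional facet is the PC lifting. The second is the windowed PC lifting with $\tau=2$. The GNS lifting $(\frac16,\frac13,\frac12,\frac12,\frac56,\frac{11}6)$ is a convex combination of the last four facets.
\end{example}

\subsection{Facet-defining inequalities from wild covers}\label{section:wild}

The two ways in which~\eqref{eq:tame} can fail have a common consequence. For a wild cover define
$$(p,D,v)=\begin{cases}(1,\ a_3,\ u+a_2-a_3)&\text{if }2\rho_2>\rho_1,\\ (2,\ a_2/2,\ u)&\text{otherwise (so that }\rho_1>u).\end{cases}$$
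In the first case $t\ge3$ and $D-v=2\rho_2-\rho_1$. In the second $D-v=(\rho_1-u)/2$. As the cover weights are nonincreasing, in both cases
\begin{equation}\label{eq:line}
u\le v<D,\qquad \theta_h\le v+hpD\quad(0\le h\le t-1),\qquad\theta_{2/p}=v+2D .
\end{equation}
An item has \emph{level} $\ell\in(0,1]$ if its weight is $v+(D-v)\ell$.

\begin{lemma}\label{lemma:ramp}
Let $C$ be wild and let $Q$ be a multiset of items with levels $\ell_j\in(0,1]$.
\begin{enumerate}
\item[(i)] If $a(Q)\le b$, then $pf(a(Q))\ge\lceil\ell(Q)\rceil$. If moreover $v>0$ and $pf(a(Q))=\ell(Q)$, then $|Q|\le\ell(Q)+1$.
\item[(ii)] If $|Q|\le3$ and $\ell(Q)\le2$, then $a(Q)\le\theta_{2/p}$, so $pf(a(Q))\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a(Q)=|Q|v+(D-v)\ell(Q)$, which gives (ii). For (i), let $r=pf(a(Q))$, an integer. By~\eqref{eq:line}, $a(Q)\le v+rD$, that is,
$$(|Q|-1-r)\,v+(\ell(Q)-r)(D-v)\le0 .$$
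If $\ell(Q)>r$, then $|Q|\ge r+1$ and the left side is positive, a contradiction. If $\ell(Q)=r$ and $v>0$, the inequality says that $|Q|\le r+1$.
\end{proof}

\begin{prop}\label{prop:missed}
Every wild cover has an extension by seven items with a lifted facet that is neither sequential nor sequence-independent.
\end{prop}

\begin{proof}
Add three items of level $1$, three of level $1/2$, and one of level $2/3$. Let $p\alpha_j=1/2$ on the items of level $1/2$, and $p\alpha_j=1$ on the other four. Since $k/2+1\le\lceil k/2+2/3\rceil$ for every integer $k$, we have $p\alpha(Q)\le\lceil\ell(Q)\rceil$ for all $Q\subseteq N$. So $\alpha\in T$ by Lemma~\ref{lemma:ramp}(i).

By Lemma~\ref{lemma:ramp}(ii), the inequality $p\alpha(Q)\le2$ is valid for $T$ when $Q$ is a pair of the four items with $p\alpha_j=1$. It is also valid when $Q$ consists of one item of level $1$ and two of level $1/2$. All these inequalities are tight and together they determine $\alpha$, so $\alpha$ is a vertex.

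The facet is not integral, hence not sequential. Let $z$ be the weight of level $2/3$. Then $3z=\theta_{2/p}$, so every superadditive $g\le f$ has $g(z)\le2/(3p)<1/p$. Hence the facet is not sequence-independent.
\end{proof}

\begin{prop}\label{prop:rational}
If $C$ is wild, every rational number in $(0,1)$ is a coefficient of a lifted facet in some extension of $C$.
\end{prop}

\begin{proof}
Fix an integer $q\ge3$ and add three items of each level $i/q$, $1\le i\le q$. By Lemma~\ref{lemma:ramp}(i), $\alpha=\ell/p$ lies in $T$. By Lemma~\ref{lemma:ramp}(ii), it is a vertex provided $\beta=\ell$ is the only solution of
$$\beta(Q)=2\qquad\text{for all }Q\subseteq N\text{ with }|Q|\le3\text{ and }\ell(Q)=2.$$
Pairs of level $1$ give $\beta=1$ on that level. Triples of levels $(i/q,\,1-i/q,\,1)$ show that the items of level $i/q$ share a value $\beta_i$, and that $\beta_i+\beta_{q-i}=1$ for $1\le i<q$. Triples of levels $(1-1/q,\,(i+1)/q,\,1-i/q)$ then give $\beta_{i+1}=\beta_i+\beta_1$. As $\beta_q=1$, we get $\beta_i=i/q$.

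This produces every rational in $(0,1/p]$. If $p=2$, fix $1\le i<q$ and add one more item, whose weight is the sum of the weights of levels $1$ and $i/q$. Give it the coefficient $(1+i/q)/2$. The result is a lifting because Lemma~\ref{lemma:ramp}(i) holds for multisets. The new item and an item of level $1-i/q$ have total weight $\theta_1$ and total coefficient $1$. So we again have a vertex, and we obtain every rational in $(1/2,1)$.
\end{proof}

\begin{example}
The wild cover of Example~\ref{ex:running} has $(p,D,v)=(1,13,9)$. Adding three items of each weight $10,11,12,13$ gives a lifted facet with coefficients $\frac14,\frac12,\frac34,1$ on these weights.
\end{example}

\noindent\emph{Remark.} The fractional parts of the facet coefficients of a cover, taken over all its extensions, thus form one of three sets. The set is $\{0\}$ if $\rho_1=0$, since $G$ then has no edges. It is $\{0,1/2\}$ for the other tame covers, and $\mathbb{Q}\cap[0,1)$ for wild covers.

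\subsection{Universality of wild covers}\label{section:universal}

\begin{theorem}\label{theorem:universal}
Let $C$ be a wild cover and let $\Pi$ be a rational polytope, given by linear inequalities. One can construct in polynomial time an extension of $C$ and a face of its lifting polyhedron that is affinely isomorphic to $\Pi$. Every point of this face is a sequence-independent lifting.
\end{theorem}

All added items will have almost the same weight $z$. We choose $z$ so that constraints on three items are more restrictive than all others. Small changes in the weights then decide which triples are constrained, and we use these triples to write down the equations of $\Pi$.

\begin{lemma}\label{lemma:triple}
If $C$ is wild, there is $m\in\{1,\ldots,t-1\}$ such that $z=\theta_m/3$ satisfies $f(kz)>km/3$ for every positive integer $k\ne3$ with $kz\le b$.
\end{lemma}

\begin{proof}
If $u>0$, then $v>0$. Take $m=2/p$, so that $z$ is the weight of level $2/3$. Lemma~\ref{lemma:ramp}(i) gives $f(kz)\ge km/3$. Equality requires $3\mid k$ and $k\le2k/3+1$, so $k=3$.

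If $u=0$, all cover weights equal $\lambda$ and $\theta_h=h\lambda$. Let $m$ be the largest integer at most $t-1$ that is not divisible by $3$. Then $2m>t-1$, so $kz\le b$ forces $k\le5$. For $k\in\{1,2,4,5\}$ with $kz\le b$ we have $f(kz)=\lceil km/3\rceil>km/3$.
\end{proof}

By a standard reduction, recalled in Appendix~\ref{app:normal}, we may assume that
\begin{equation}\label{eq:normal}
\Pi=\{\xi\in[0,1]^d:\ \xi_1=1,\ \ \xi_i+\xi_j=\xi_l\text{ for all }(i,j,l)\in R\}
\end{equation}
for some $R\subseteq\{1,\ldots,d\}^3$. Take $m$ and $z$ from Lemma~\ref{lemma:triple} and put $K=\lfloor b/z\rfloor+1$. Since $\theta_1\le3z\le b\le(t-1)\theta_1$, we have $4\le K\le3t$. Let $M$ be the least power of two that is at least $\max\{4\cdot16^d,\,mK\}$.

Put $c_i=16^i$ and $X_i(\xi)=c_i+\xi_i$. We use the following set of affine functions on $\R^d$, which we call \emph{forms}.
\begin{itemize}
\item \emph{Positive forms:} $X_i$ for $1\le i\le d$.
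\item \emph{Negative forms:} $-X_i$ for $1\le i\le d$, and $-X_i-X_j$ for $(i,j,l)\in R$.
\item \emph{Constant forms:} $0,\pm1,\pm2,\pm4,\ldots,\pm M$, and $-c_i-c_j$ and $c_i+c_j-c_l$ for $(i,j,l)\in R$.
\end{itemize}
The \emph{size} $s(\phi)$ of a form is $\phi(0)+\frac18$ for a positive form, $\phi(0)-\frac14$ for a negative form, and $\phi(0)$ for a constant form. For all forms $\phi$ and all $\xi\in\Pi$,
\begin{equation}\label{eq:bounds}
|s(\phi)|\le M,\qquad\phi(\xi)\le M,\qquad\phi(\xi)\le s(\phi)+1.
\end{equation}
The next lemma ensures that the construction creates no unwanted constraints. Its proof is a comparison of base-$16$ digits, given in Appendix~\ref{app:forms}.

\begin{lemma}\label{lemma:forms}
If three forms, not necessarily distinct, have total size at most $0$, then their sum is nonpositive on $\Pi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:universal}]
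\emph{The extension.} Let $\Delta$ be the smallest nonzero number among $z$ and the numbers $|kz-\theta_h|$ with $1\le k\le K$ and $0\le h\le t-1$. For each form $\phi$, add $K$ items with \emph{label} $\phi$ and weight
$$z+\frac{\Delta}{2KM}\,s(\phi).$$
Write $\phi_j$ for the label of item $j$. There are $O(t(d+|R|+\log t))$ items, and their weights lie in $(0,b]$ and have polynomial encoding length. Any multiset of $k\le K$ items has weight within $\Delta/2$ of $kz$. Since $Kz\ge b+\Delta$, a multiset of weight at most $b$ has fewer than $K$ items.

\emph{The embedding.} Let $\gamma=h_0/k_0$ be the minimum of $h/k$ over integers $k\ge1$ and $0\le h\le t-1$ with $kz<\theta_h$, attained at $(k_0,h_0)$. The pair $(2,m)$ shows that $\gamma\le m/2$. Also $\gamma>m/3$: for $k\ne3$ this follows from Lemma~\ref{lemma:triple}, and for $k=3$ we have $h>m$. Put $\sigma=(\gamma-m/3)/M$, so that $0<\sigma\le m/(6M)$. For $\xi\in\Pi$ define
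$$\alpha_j(\xi)=\frac m3+\sigma\phi_j(\xi)\qquad(j\in N).$$
This map is affine and injective. We claim that $\alpha=\alpha(\xi)$ satisfies
\begin{equation}\label{eq:multi}
\alpha(Q)\le f(a(Q))\qquad\text{for every multiset $Q$ of items of $N$ with }a(Q)\le b .
\end{equation}
Let $k=|Q|\ge1$ and $h=f(a(Q))$. Since $a(Q)\le\theta_h$, the choice of $\Delta$ gives $kz\le\theta_h$. If $kz<\theta_h$, then $\alpha(Q)\le k\gamma\le h$ by~\eqref{eq:bounds}. If $kz=\theta_h$, the labels in $Q$ have total size at most $0$. For $k=3$ we then have $h=m$, and Lemma~\ref{lemma:forms} gives $\alpha(Q)\le m$. For $k\ne3$, Lemma~\ref{lemma:triple} gives $h\ge(km+1)/3$, while~\eqref{eq:bounds} gives
$$\alpha(Q)\le\frac{km}3+\sigma k\le\frac{km}3+\frac16 .$$
This proves~\eqref{eq:multi}. In particular $\alpha(\xi)\in T$.

\emph{The face.} Consider the following triples of forms, where $2^e$ ranges over the powers of two for which the entries are forms, $1\le r\le d$, and $(i,j,l)\in R$:
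\begin{align}
&(0,0,0),\qquad(2^e,-2^e,0),\qquad(2^e,2^e,-2^{e+1}),\label{eq:t1}\\
&(c_i,\ c_j,\ -c_i-c_j),\qquad(-c_i-c_j,\ c_l,\ c_i+c_j-c_l),\label{eq:t2}\\
&(X_r,\ -X_r,\ 0),\qquad(X_i,\ X_j,\ -X_i-X_j),\label{eq:t3}\\
&(-X_i-X_j,\ X_l,\ c_i+c_j-c_l),\qquad(X_1,\ -c_1,\ -1).\label{eq:t4}
\end{align}
Each has total size at most $0$. So any set $Q$ of three items carrying one of these triples of labels has $a(Q)\le\theta_m$, and $\alpha(Q)\le m$ is valid for $T$. Next let $Q_0$ be a set of $k_0$ items with label $M$, which exists because $k_0<K$. It has weight at most $\theta_{h_0}$, so $\alpha(Q_0)\le h_0$ is valid for $T$. Let $F$ be the face of $T$ on which all these inequalities are tight. Each listed triple sums to zero on $\Pi$, and $\alpha_j(\xi)=\gamma$ on $Q_0$. Hence $\alpha(\xi)\in F$ for all $\xi\in\Pi$.

Conversely, let $\alpha\in F$. Every form occurs in a listed triple and labels $K\ge4$ items. Exchanging one item of a tight triple for another with the same label shows that $\alpha_j$ depends only on $\phi_j$. Write $\alpha_j=m/3+\sigma\psi(\phi_j)$. Then $\psi$ sums to zero on every listed triple, and $Q_0$ gives $\psi(M)=M$. By~\eqref{eq:t1} and~\eqref{eq:t2}, $\psi(c)=c$ for every constant form $c$. Put $\xi_r=\psi(X_r)-c_r$. By~\eqref{eq:t3}, $\psi(\phi)=\phi(\xi)$ for every form $\phi$. By~\eqref{eq:t4}, $\xi$ satisfies the equations in~\eqref{eq:normal}. Finally, the triples $(X_r,-c_r,-1)$ and $(-X_r,c_r,0)$ have negative total size, so $\alpha\in T$ gives $\xi_r\le1$ and $\xi_r\ge0$. Thus $\xi\in\Pi$ and $\alpha=\alpha(\xi)$.

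\emph{Sequence independence.} Fix $\alpha\in F$. For $\zeta\in[0,b]$ let $g(\zeta)$ be the maximum of $\alpha(Q)$ over multisets $Q$ of items of $N$ with $a(Q)\le\zeta$. This function is superadditive. It is at most $f$ by~\eqref{eq:multi} and the monotonicity of $f$. So $(g(a_j))_{j\in N}$ is a point of $T$, and it is at least $\alpha$ in every coordinate. Every item belongs to a triple whose inequality is tight at $\alpha$, so $g(a_j)=\alpha_j$ for all $j$.
\end{proof}

\begin{corollary}\label{cor:many}
Fix a wild cover. For every $d\ge1$ it has an extension by $O(d)$ items with at least $2^{d-1}$ sequence-independent lifted facets, each having a coefficient with denominator at least $16^d/t$.
\end{corollary}

\begin{proof}
Take $R=\emptyset$, so that $\Pi$ is a cube of dimension $d-1$. The vertices of $F$ are vertices of $T$. The label $1$ has coefficient $m/3+\sigma$. If this number has denominator $q$, then $\sigma\ge1/(3q)$, so $q\ge2M/m\ge16^d/t$.
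\end{proof}

\section{Frequency of tame covers}\label{section:frequency}

The minimal covers with $t$ items and integer weights at most $W$ correspond to the integer vectors with $W\ge a_1\ge\cdots\ge a_t\ge\lambda\ge1$.

\begin{prop}
Fix $t\ge3$ and choose such a vector uniformly at random. As $W\to\infty$, the probability that $\rho_1=0$ tends to $1/2$, and the probability that the cover is tame tends to
$$\frac56-\frac{1}{30\cdot4^{t-2}}\ \ge\ 0.825 .$$
\end{prop}

\begin{proof}
Put $\delta_i=a_i-a_{i+1}$ for $i<t$ and $\delta_t=a_t-\lambda$. In the limit, $(\delta_1,\ldots,\delta_t,\lambda)/W$ is uniform on the simplex of nonnegative vectors with sum at most $1$. Our events are invariant under scaling and have boundaries of measure zero. We may therefore take the $t+1$ coordinates to be independent exponential variables of mean $1$.

We have $u=\delta_1+\cdots+\delta_t$, $\rho_1=\max\{0,\lambda-\delta_1\}$, and $\rho_2=\max\{0,\lambda-\delta_1-\delta_2\}$. So $\rho_1=0$ with probability $1/2$. With $S=\delta_1+\delta_3+\cdots+\delta_t$, the cover is wild exactly when $\lambda>\delta_1+\delta_2+\min\{\delta_2,S\}$. Integrating first over $\lambda$ and then over $\delta_2$, this event has probability
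\[
\mathbb{E}\Big[e^{-\delta_1-\delta_2-\min\{\delta_2,S\}}\Big]
=\mathbb{E}\Big[e^{-\delta_1}\Big(\frac13+\frac{e^{-3S}}6\Big)\Big]
=\frac16+\frac16\cdot\frac15\cdot\frac1{4^{t-2}}.\qedhere
\]
\end{proof}

This model need not describe the covers that a solver generates. For example, a cover with $a_2=a_3$ and $\rho_1>0$ is always wild, so routines that favor items of nearly equal weight may produce wild covers more often.

\section{Conclusions and future research}

Two linear inequalities in $a_1,a_2,a_3$, and $\lambda$ decide how complicated the liftings of a minimal cover can be. When they hold, all lifted facets can be listed, and the best one for a given point is half-integral and is found by sorting. When they fail, the cover has facets that both standard techniques miss, and its sequence-independent liftings alone realize every rational polytope.

Several questions remain. We have run no experiments, and it would be useful to know how much the exact separation of Corollary~\ref{cor:separation} gains over GNS and PC lifting within branch-and-cut. Wildness is a worst-case notion, so one may also ask which extensions of a wild cover still have a lifting polyhedron described by a graph. Finally, superadditive lifting is widely used for flow covers and non-minimal covers, and we do not know whether a similar dichotomy holds for them.

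\appendix

\section{Proof of Proposition~\ref{prop:profiles}}\label{app:profiles}

\begin{proof}
Let $C$ be tame and let $w$ be a profile. Take $z,z'>0$ with $z''=z+z'\le b$. Write $h,h',h''$ for the values of $f$ at these points, and $y,y',y''$ for the values of $y(\cdot)$. We show that $g_w(z)+g_w(z')\le g_w(z'')$.

\smallskip\noindent\underline{Case 1:} $h''>h+h'$. Then $g_w(z'')\ge h''-1\ge h+h'\ge g_w(z)+g_w(z')$.

\smallskip\noindent\underline{Case 2:} $h''<h+h'$. Apply Lemma~\ref{lemma:matching}, whose proof does not use rationality, to two items of weights $z$ and $z'$. By part (ii), $y+y'\ge\rho_1$, so $w(y)+w(y')\ge1$. By part (i), we may assume that $h=1$ and $A_{h'}<z''\le\theta_{h'}$. Then $h''=h'$ and $y''<0$, so
$$g_w(z'')=h'\ge1+h'-w(y)-w(y')=g_w(z)+g_w(z').$$

\noindent\underline{Case 3:} $h''=h+h'$. We need $w(y'')\le w(y)+w(y')$. This is clear if $y''<0$. Assume $y''\ge0$; it suffices to show $y''\le\max\{y,y'\}$. We have
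$$y+y'-y''=A_h+A_{h'}-A_{h+h'}\ge0,$$
which settles the case where $y$ or $y'$ is negative. Otherwise $h,h'\ge1$, and $0\le y''<\rho_2$ by~\eqref{eq:y}. With $B$ as in the proof of Lemma~\ref{lemma:matching},
$$A_{h+h'}\le a_2+B_{h-1}+B_{h'-1}+B_1=A_h+A_{h'}-(a_2-a_3).$$
Since $a_2-a_3=\rho_1-\rho_2\ge\rho_2>y''$, we get $y+y'>2y''$, as required.

\smallskip
Now let $C$ be wild. If $\rho_1>u$, take $w=1/2$ and $z=\theta_1/3=(2u+\rho_1)/3$. Then $u<z\le a_2$, so $3g_w(z)=3/2>f(3z)\ge g_w(3z)$. If $2\rho_2>\rho_1$, take $w=w^{\rho_1/2}$, the step function used as a counterexample in~\cite{PVBS}, and $z=\theta_2/3=u+(\rho_1+\rho_2)/3$. Then $f(z)=1$ and $y(z)=(2\rho_1-\rho_2)/3<\rho_1/2$, so $3g_w(z)=3>f(3z)\ge g_w(3z)$. In both cases $g_w$ is not superadditive.
\end{proof}

\section{Reduction to the form~\eqref{eq:normal}}\label{app:normal}

Translate $\Pi$ into the nonnegative orthant, add slack variables, and scale so that all variables lie in $[0,1]$. Cramer's rule provides bounds of polynomial encoding length for these steps. Add a variable $\xi_1=1$ to make the equations homogeneous. Each equation can then be written as $\sum_ip_i\xi_i=\sum_iq_i\xi_i$ with nonnegative integers $p_i,q_i$. Divide it by a power of two larger than $\sum_i(p_i+q_i)$ and expand the coefficients in binary. Each side becomes a sum of polynomially many terms $2^{-e}\xi_i$, and all partial sums lie in $[0,1]$.

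Introduce a variable $\zeta$ with the relation $\zeta+\zeta=\zeta$, so that $\zeta=0$. Introduce variables for the terms $2^{-e}\xi_i$ by repeated halving, using relations $\xi'+\xi'=\xi$. Introduce one variable and one relation for each partial sum, starting from $\zeta$. If $\xi'$ and $\xi''$ represent the two sides of an equation, replace that equation by $\xi'+\zeta=\xi''$. Every new variable is a linear function of the old ones and automatically lies in $[0,1]$. The resulting polytope has the form~\eqref{eq:normal}, has polynomial size, and is affinely isomorphic to $\Pi$.

\section{Proof of Lemma~\ref{lemma:forms}}\label{app:forms}

\begin{proof}
Call the integer $\phi(0)$ the \emph{offset} of $\phi$. Let $o$ be the total offset of the three forms, and let $\pi$ be the number of positive forms among them. On $\Pi$, a positive form is at most its offset plus $1$, and any other form is at most its offset. So the sum is at most $o+\pi$. The total size is at least $o-3/4$, so $o\le0$.

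We are done if $\pi=0$, or if $\pi=1$ and $o<0$. If $\pi\ge2$ and $o<0$, then two offsets are positive multiples of $16$ and the third is less than $-32$. The third is then also a multiple of $16$, so $o\le-16$ and again $o+\pi\le0$.

It remains to treat $o=0$ and $\pi\ge1$. As the total size is at most $0$, one of the forms is a negative form. Write the triple as $(X_r,Y,Z)$ with $Y$ a negative form.

Every offset is given as a sum $\sum_i\kappa_i16^i$ with integer digits $|\kappa_i|\le8$. The numbers $c_i-c_r$ and $c_i+c_j-c_r$ have such expansions with $|\kappa_i|\le2$. If an offset equals one of these numbers, the two expansions agree digit by digit, because the lowest nonzero difference of digits would have to be a multiple of $16$. The only forms whose offsets have digits of both signs are the constants $c_i+c_j-c_l$ with $(i,j,l)\in R$ and $l\notin\{i,j\}$. Their digits sum to $1$.

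\smallskip\noindent\underline{Case 1:} $Y=-X_i$. Then $Z$ has offset $c_i-c_r$. If $i\ne r$, this number has digits of both signs that sum to $0$, so it is not an offset. Hence $i=r$ and $Z=0$, and the three forms sum to zero.

\smallskip\noindent\underline{Case 2:} $Y=-X_i-X_j$ and $r\in\{i,j\}$, say $r=i$. Then $Z$ has offset $c_j$, so $Z$ is $X_j$ or the constant $c_j$. The sum is $0$ or $-\xi_j$, which is nonpositive on $\Pi$.

\smallskip\noindent\underline{Case 3:} $Y=-X_i-X_j$ and $r\notin\{i,j\}$. Then $Z$ has offset $c_i+c_j-c_r$, which has digits of both signs. So $Z$ is this constant, and $(i,j,r)$ or $(j,i,r)$ belongs to $R$. The sum is $\xi_r-\xi_i-\xi_j$, which vanishes on $\Pi$.
\end{proof}

\end{document}
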